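# Safe Step–Size for Gaussian Policy Gradients: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy gradient step can be made safe by choosing its length to maximize a lower bound on the performance gain. For Gaussian policies, Pirotta, Restelli and Bascetta proved such a bound, quadratic in the step size. Their proof combines a perturbation bound for Markov decision processes, a Taylor expansion of the policy, an estimate of its second derivatives, and Pinsker's inequality. In this paper, we replace these four ingredients with one use of $e^x\ge 1+x$, the inequality behind expectation–maximization policy search. The proof is self-contained and yields a stronger theorem: one of the two penalty terms disappears and the other is at least halved. The certified step size grows by a factor of at least $(2-\gamma)/(1-\gamma)$, where $\gamma$ is the discount factor. An example shows that the constant in the new penalty is optimal.

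## 1 Introduction

Policy gradient methods improve a parameterized controller by moving its parameters along the gradient of the expected return [2]. The gradient does not say how far to move, and a step that is too long can make the controller worse. Pirotta, Restelli and Bascetta [1] addressed this problem by bounding the gain from below with an explicit function of the step size. Their main result, announced in their abstract and used for their step–size rules, is a quadratic bound for Gaussian policies [1, Theorem 4.3].

Their proof follows the approach of conservative policy iteration [3]. It starts from a bound imported from [4], which controls the change in the state distribution by the total variation between two policies. It then expands the policy density, bounds its second derivatives, and applies Pinsker's inequality. The result was later extended to the choice of the batch size [5]. A second approach [6, 7] computes the Hessian of the return and bounds it uniformly over the parameters. This covers more policy classes, but it produces worst–case constants, whereas the bound of [1] depends on the state distribution and action values of the current policy.

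Policy search by expectation–maximization (EM) [8, 9] relies on a different lower bound, which is available when rewards are nonnegative. Le Roux [10] derives it from $x\ge 1+\log x$, and Ghosh, Machado and Le Roux [11, Section 3.4] state it for finite problems in the action–value form used below. The Hessian of this lower bound is the matrix behind the second Gauss–Newton method of Furmston and Lever [12], who also relate that method to EM.

In this paper, we show that for Gaussian policies the EM bound dominates the bound of [1], simply because a Gaussian density is bounded by its peak. The EM bound is not new. Our contribution is this comparison, which we have not found in earlier work, and the proof that results from it. That proof needs no comparison of state distributions, no distance between policies, and no second derivative. Section 3 gives the EM bound, Section 4 deduces the main theorem, Section 5 treats estimated gradients, and Section 6 discusses sharpness. All proofs are in the supplementary material, where the main theorem takes the three displays (5)–(7).

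## 2 Preliminaries

We consider a Markov decision process with state space $\mathcal S$, real actions, transition kernel $\mathcal P$, reward $\mathcal R(s,a)\in[0,R]$, discount factor $\gamma\in[0,1)$ and initial distribution $\mu$. A parameter $\theta\in\mathbb R^m$ defines a policy density $\pi_\theta(a|s)$. We write $\mathbb E_\theta$ for the expectation over its trajectories and $r_t=\mathcal R(s_t,a_t)$. Its performance is
$$J(\theta)=\sum_{t\ge0}\gamma^t\,\mathbb E_\theta[r_t].$$

Throughout, $\theta$ is the current parameter and $\pi=\pi_\theta$. The value functions and the discounted state distribution of $\pi$ are
$$Q(s,a)=\mathbb E_\theta\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,s_0=s,\ a_0=a\Big],\qquad V(s)=\int\pi(a|s)Q(s,a)\,\mathrm da,$$
$$d=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\theta(s_t\in\cdot\,).$$
Thus $Q\ge0$ and $0\le V\le\|Q\|_\infty\le R/(1-\gamma)$. We write $d(s)\,\mathrm ds$ for integration against $d$, although no density is needed.

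The policy gradient formula [2] reads
$$g:=\nabla J(\theta)=\frac1{1-\gamma}\int_{\mathcal S}d(s)\int\pi(a|s)\,\nabla_\theta\log\pi_\theta(a|s)\,Q(s,a)\,\mathrm da\,\mathrm ds. \tag{1}$$
It is taken as given in [1]. For the Gaussian policies of Section 4, it also follows from our argument (see the remark in Supplement B).

A Gaussian policy has action set $\mathcal A=\mathbb R$. In [1], the action integrals are also allowed to run over a set $\mathcal A$ of finite length $|\mathcal A|$, which discards the mass outside $\mathcal A$. We include this case by letting every action outside $\mathcal A$ earn zero and lead to an absorbing state with zero reward. In both cases, $Q(s,a)=0$ for $a\notin\mathcal A$.

## 3 Policy Gradient Formulation

We first bound the gain of an arbitrary update in terms of the values of the current policy. The following is the EM bound of [10, 11], stated for continuous problems.

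**Lemma 3.1.** *Let $\pi=\pi_\theta$ and $\pi_{\theta'}$ be positive densities, let $\ell(s,a)=\log\big(\pi_{\theta'}(a|s)/\pi(a|s)\big)$, and suppose that $\sup_s\int\pi(a|s)\,|\ell(s,a)|\,\mathrm da<\infty$. Then*
$$J(\theta')-J(\theta)\ \ge\ \frac1{1-\gamma}\int_{\mathcal S}d(s)\int\pi(a|s)\,\ell(s,a)\,Q(s,a)\,\mathrm da\,\mathrm ds. \tag{2}$$

Unlike the bound of [4], inequality (2) has no separate penalty for the change in the state distribution. It only remains to evaluate its right–hand side.

## 4 The Gaussian Policy Model

We now fix a standard deviation $\sigma>0$ and features $\phi:\mathcal S\to\mathbb R^m$, and take
$$\pi_\theta(a|s)=\frac1{\sqrt{2\pi}\,\sigma}\exp\Big(-\frac{(a-\theta^{\mathsf T}\phi(s))^2}{2\sigma^2}\Big).$$
As in [1], the features are bounded.

**Assumption 4.1.** $|\phi_i(s)|\le M_\phi$ for all $s$ and $i$.

The logarithm of this density is quadratic in $\theta$, so the right–hand side of (2) is already a quadratic function of the update.

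**Lemma 4.1.** *Under Assumption 4.1, for every $\Delta\in\mathbb R^m$,*
$$J(\theta+\Delta)-J(\theta)\ \ge\ \Delta^{\mathsf T}g-B(\Delta), \tag{3}$$
*where*
$$B(\Delta)=\frac1{2(1-\gamma)\sigma^2}\int_{\mathcal S}d(s)\,\big(\Delta^{\mathsf T}\phi(s)\big)^2\,V(s)\,\mathrm ds.$$

Bounding the density inside $V$ by its peak gives the main theorem. Absolute values of vectors are taken componentwise.

**Theorem 4.2** (Theorem 4.3 of [1], strengthened). *Under Assumption 4.1, define*
$$C_1=\frac1{(1-\gamma)\sqrt{2\pi}\,\sigma^3}\int_{\mathcal S}d(s)\big(|g|^{\mathsf T}|\phi(s)|\big)^2\int_{\mathcal A}Q(s,a)\,\mathrm da\,\mathrm ds,$$
$$C_2=\frac{\gamma M_\phi^2}{2(1-\gamma)^2\sigma^2}\,\|g\|_1^2\,\|Q\|_\infty .$$
*Then, for every initial distribution and every step size $\alpha$,*
$$J(\theta+\alpha g)-J(\theta)\ \ge\ \alpha\|g\|_2^2-\alpha^2(C_1+C_2). \tag{4}$$
*Moreover, (4) remains true with $C_1/2$ in place of $C_1+C_2$.*

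Inequality (4) is exactly the statement of [1]. When $\mathcal A=\mathbb R$, the constant $C_1$ may be infinite (we set $0\cdot\infty=0$), while $B(g)$ is always finite.

The step size chosen in [1, Corollary 4.4] is the maximizer of (4), namely $\alpha^*=\|g\|_2^2/\big(2(C_1+C_2)\big)$. Maximizing (3) along the gradient gives a longer one.

**Corollary 4.3.** *Under Assumption 4.1, if $g\ne0$ then $B(g)>0$, and the step size $\alpha^\circ=\|g\|_2^2/(2B(g))$ satisfies*
$$J(\theta+\alpha^\circ g)-J(\theta)\ge\tfrac12\,\alpha^\circ\|g\|_2^2,\qquad \alpha^\circ\ge\frac{2-\gamma}{1-\gamma}\,\alpha^*.$$

## 5 Approximate Framework

When $d$ and $V$ are unknown, the penalty can be bounded using only the constants of the problem. Let
$$K=\frac{RM_\phi^2}{2(1-\gamma)^2\sigma^2},\qquad \kappa=\min\Big\{1,\frac{|\mathcal A|}{\sqrt{2\pi}\,\sigma}\Big\}.$$

**Corollary 5.1.** *Under Assumption 4.1, for every $\Delta\in\mathbb R^m$,*
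$$J(\theta+\Delta)-J(\theta)\ge\Delta^{\mathsf T}g-\kappa K\|\Delta\|_1^2 .$$

Taking $\Delta=\alpha g$ recovers [1, Corollary 5.1], which has the larger number $\frac{2|\mathcal A|}{\sqrt{2\pi}\sigma}+\frac{\gamma}{1-\gamma}$ in place of $\kappa$.

Suppose next that an estimate $\hat g$ satisfies $\mathbb P(|\hat g_i-g_i|\ge\epsilon_i)\le\delta$ for each $i$. Following [1], put $\underline g_i=\max\{|\hat g_i|-\epsilon_i,0\}$ and $\overline g_i=|\hat g_i|+\epsilon_i$.

**Theorem 5.2.** *Under Assumption 4.1, let $v$ be either $g$ or the vector with components $\operatorname{sign}(\hat g_i)\,\underline g_i$. With probability at least $1-m\delta$, for all $\alpha\ge0$,*
$$J(\theta+\alpha v)-J(\theta)\ge\alpha\|\underline g\|_2^2-\alpha^2\kappa K\|\overline g\|_1^2 .$$
*If the component errors are independent, the probability is at least $(1-\delta)^m$.*

The choice $v=g$ gives the bound of [1, Theorem 5.2], whose probability is also computed under independence. The second choice of $v$ can be formed from the samples alone.

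## 6 Example and Discussion

The constant in $B$ cannot be reduced, for any $\gamma$. Consider a problem with $\mathcal A=\mathbb R$ and a single decision, with $\phi=1$ and reward $Re^{-a^2/(2\tau^2)}$, followed by an absorbing state with zero reward. With $w=\sigma^2+\tau^2$,
$$J(\theta)=\frac{R\tau}{\sqrt w}\,e^{-\theta^2/(2w)},\qquad B(\Delta)=\frac{J(\theta)\,\Delta^2}{2\sigma^2}.$$
For $\theta\neq0$ the gradient is nonzero, and
$$\lim_{\alpha\to0}\frac{J(\theta)+\alpha g^2-J(\theta+\alpha g)}{B(\alpha g)}=-\frac{\sigma^2J''(\theta)}{J(\theta)}=\frac{\sigma^2}{w}\Big(1-\frac{\theta^2}{w}\Big).$$
This tends to $1$ as $\theta,\tau\to0$. Hence (3) fails if $B$ is multiplied by any constant below $1$, even for updates along the gradient.

For the discount factors $0.9$ and $0.95$ used in [1], Corollary 4.3 multiplies both the certified step size and the certified gain by at least $11$ and $21$, respectively. The argument depends on the nonnegativity of the rewards, which [1] also assumes. Bounded rewards of either sign must first be shifted, which changes $B$ but changes neither the gain nor the gradient.

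---

# Supplementary Material

The proofs appear in the order of the statements. The first three form the complete proof of the main theorem.

## A Policy Gradient Formulation

**Proof of Lemma 3.1.** Write $\ell_k=\ell(s_k,a_k)$ and $L_t=\ell_0+\dots+\ell_t$. The two policies share $\mu$ and $\mathcal P$, so the law of $(s_0,a_0,\dots,s_t,a_t)$ under $\theta'$ has density $e^{L_t}$ with respect to its law under $\theta$. Since $r_t\ge0$ and $e^x-1\ge x$,
$$
\begin{aligned}
J(\theta')-J(\theta)&=\sum_{t\ge0}\gamma^t\,\mathbb E_\theta\big[r_t(e^{L_t}-1)\big]\ \ge\ \sum_{t\ge0}\gamma^t\,\mathbb E_\theta[r_tL_t]\\
&=\sum_{k\ge0}\mathbb E_\theta\Big[\ell_k\sum_{t\ge k}\gamma^tr_t\Big]=\sum_{k\ge0}\gamma^k\,\mathbb E_\theta\big[\ell_k\,Q(s_k,a_k)\big].
\end{aligned}\tag{5}
$$
The sums may be exchanged because $r_t\le R$, $\sup_k\mathbb E_\theta|\ell_k|<\infty$ and $\sum_t(t+1)\gamma^t<\infty$. The last equality conditions on $(s_k,a_k)$. By the definition of $d$, the final sum is the right–hand side of (2). $\square$

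## B The Gaussian Policy Model

**Proof of Lemma 4.1.** For $\theta'=\theta+\Delta$, expanding the square gives
$$\ell(s,a)=\Delta^{\mathsf T}\underbrace{\frac{(a-\theta^{\mathsf T}\phi(s))\,\phi(s)}{\sigma^2}}_{\nabla_\theta\log\pi_\theta(a|s)}-\frac{(\Delta^{\mathsf T}\phi(s))^2}{2\sigma^2}. \tag{6}$$
Lemma 3.1 applies, because $\phi$ is bounded and $a-\theta^{\mathsf T}\phi(s)\sim\mathcal N(0,\sigma^2)$ under $\pi$. Insert (6) in (2). The first term gives $\Delta^{\mathsf T}g$ by (1). The second does not depend on $a$, so it gives $-B(\Delta)$. $\square$

**Proof of Theorem 4.2.** Since $Q$ is nonnegative and vanishes outside $\mathcal A$,
$$V(s)=\int_{\mathcal A}\pi(a|s)Q(s,a)\,\mathrm da\le\frac1{\sqrt{2\pi}\,\sigma}\int_{\mathcal A}Q(s,a)\,\mathrm da. \tag{7}$$
Together with $|g^{\mathsf T}\phi|\le|g|^{\mathsf T}|\phi|$, this gives $B(g)\le C_1/2\le C_1+C_2$. Now take $\Delta=\alpha g$ in (3) and use $B(\alpha g)=\alpha^2B(g)$. $\square$

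**Proof of Corollary 4.3.** If $B(g)=0$, then (3) would make $J(\theta+\alpha g)$ unbounded as $\alpha\to\infty$. Hence $B(g)>0$, and the first inequality is (3) at $\Delta=\alpha^\circ g$.

From $V\le\|Q\|_\infty$ and $|g^{\mathsf T}\phi|\le M_\phi\|g\|_1$ we get $C_2\ge\frac{\gamma}{1-\gamma}B(g)$. Adding $C_1\ge2B(g)$ yields $C_1+C_2\ge\frac{2-\gamma}{1-\gamma}B(g)$, which is the second inequality. $\square$

**Remark (formula (1) need not be assumed).** Let $G$ be the right–hand side of (1). Without using (1), the computations (5) and (6) show that
$$J(\theta+\Delta)-J(\theta)-\Delta^{\mathsf T}G=\sum_{t\ge0}\gamma^t\,\mathbb E_\theta\big[r_t(e^{L_t}-1-L_t)\big]-B(\Delta).$$
We have $e^{L_t}-1-L_t\ge0$ and $\mathbb E_\theta e^{L_t}=1$, and the first term of (6) has mean zero. So the $t$-th expectation is nonnegative and at most
$$-R\,\mathbb E_\theta L_t\le (t+1)\,\frac{RM_\phi^2\|\Delta\|_1^2}{2\sigma^2}.$$
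The series therefore lies in $[0,K\|\Delta\|_1^2]$, and so does $B(\Delta)$, since $V\le R/(1-\gamma)$. Thus $J$ is differentiable at $\theta$ with gradient $G$.

## C Approximate Framework

**Proof of Corollary 5.1.** By (7) and $Q\le R/(1-\gamma)$, we have $V\le\kappa R/(1-\gamma)$. Since $|\Delta^{\mathsf T}\phi|\le M_\phi\|\Delta\|_1$, it follows that $B(\Delta)\le\kappa K\|\Delta\|_1^2$. Apply (3). $\square$

**Proof of Theorem 5.2.** The event that $|\hat g_i-g_i|<\epsilon_i$ for all $i$ has at least the stated probability, by the union bound or by independence. On this event $\underline g_i\le|g_i|\le\overline g_i$, and $g_i$ has the sign of $\hat g_i$ whenever $\underline g_i>0$. For both choices of $v$, therefore, $v^{\mathsf T}g\ge\|\underline g\|_2^2$ and $\|v\|_1\le\|\overline g\|_1$. Apply Corollary 5.1 with $\Delta=\alpha v$. $\square$
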